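# Facets of small polyhedra approximate the Windy Postman polyhedron of every planar graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cutting planes for the Windy Postman Problem (WPP) can be found by computing the polyhedra of small graphs and lifting their facets. We study how far this method can go. We prove that for every $\varepsilon>0$ there is an integer $K$ such that, on every connected planar graph and for all non-negative costs, the symmetry equations and the facets lifted from graphs with at most $K$ edges give a lower bound within a factor $1+\varepsilon$ of the optimum. Our $K$ is doubly exponential in a power of $1/\varepsilon$, but it depends neither on the graph nor on the asymmetry of the costs. The result also holds for the planar Mixed Chinese Postman Problem, and it implies that Chvátal–Gomory inequalities of bounded rank give the same guarantee on planar graphs. For planar graphs and fixed $k$, we also separate in polynomial time a superclass of the valid inequalities defined by $k$ connected node sets. Planarity cannot simply be dropped from the main result: for every $k$ there is a cubic graph, with costs in $\{1,2,3\}$, on which all the inequalities lifted from graphs with at most $k$ vertices leave a ratio of at least $1.015$.

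**Key Words:** Polyhedral Combinatorics, Facets, Integrality Gap, Planar Graphs, Windy Postman Problem, Mixed Chinese Postman Problem.

## 1 Introduction

The Windy Postman Problem (WPP), due to Minieka ([20]), asks for a cheapest closed walk using all the edges of a connected graph, when the cost of an edge depends on the direction in which it is traversed. Forbidding one direction of some edges, and making the other costs symmetric, gives the Mixed Chinese Postman Problem (MCPP). Both problems are NP-hard even on planar graphs ([21]). The WPP is polynomially solvable on Eulerian graphs ([27]) and on series-parallel graphs ([28]), and it has a $3/2$-approximation algorithm ([22]).

Grötschel and Win ([15]) gave a cutting-plane algorithm based on the odd-cut inequalities, and the odd zigzag inequalities were introduced in [9]. Corberán, Oswald, Plana, Reinelt and Sanchis ([8]) computed the WPP polyhedra of graphs with four vertices and at most ten edges. From the facets they found, they derived two more zigzag families, which extend to large graphs by the lifting theorem of [10]. In their experiments, zigzag inequalities closed a much larger part of the gap on instances imitating street networks than on purely random graphs. Small instances have been used in a similar way for other problems ([1, 7]).

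This raises a basic question. If the computation of small polyhedra is continued, does the worst-case gap tend to zero, or does a fixed part of it escape every finite list of small facets? We answer it for planar graphs and for general graphs.

- On planar graphs the gap tends to zero. For each $\varepsilon>0$, one finite list of facets gives a ratio of at most $1+\varepsilon$ for all planar graphs and all non-negative costs (Theorem 1).
- On general graphs it does not, even if the small graphs may have arbitrarily many parallel edges (Theorem 3).

The list obtained from our proof is far too long to be computed. Theorem 1 is therefore a statement about the structure of the polyhedron and not a practical method.

It is conjectured in [8] that separating zigzag inequalities is NP-hard. We do not decide this conjecture. We show that, on planar graphs, a class of valid inequalities containing all the zigzag inequalities with connected node sets can be separated in polynomial time (Theorem 2). Letchford ([18]) proved a result of this type for the comb inequalities of the Traveling Salesman Problem.

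We measure the strength of a relaxation by a scaling factor, as Goemans does in [14]. Relaxations by inequalities of small support were studied for general polytopes by Dey, Molinaro and Wang ([12]). Our use of planarity goes back to the decomposition method of Baker ([3]), in the form given by Dvořák and Sereni ([13]). Romero, Wrochna and Živný ([23]) used such decompositions to approximate constraint satisfaction problems by instances with small components.

Two features of the WPP prevent a direct use of these methods. First, the tours into which a fractional solution decomposes on one region may send very different net flows across it, so the tours of adjacent regions need not fit together. Second, the cost of traversing an edge against the wind is not bounded in terms of what the fractional solution pays for that edge, so even a few mismatches can be expensive. Sections 3.2 and 3.3, which are the core of the proof, overcome these two difficulties.

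Section 2 contains the formulation, the relaxations and the results on planar graphs that we need. The main theorem is proved in Section 3, and its consequences are drawn in Section 4. Section 5 deals with separation and Section 6 with general graphs.

## 2 Problem formulation and known results

Let $G=(V,E)$ be a connected graph, possibly with loops and parallel edges. For $S\subseteq V$, $\delta(S)$ is the set of edges with exactly one end in $S$. Each edge $\{i,j\}$ has two variables $x_{ij},x_{ji}$, which count its traversals in the two directions. A *tour* is an integer solution of

$$x_{ij}+x_{ji}\ge 1\qquad \forall\{i,j\}\in E, \tag{1}$$

$$\sum_{\{i,j\}\in\delta(i)}(x_{ij}-x_{ji})=0\qquad \forall i\in V, \tag{2}$$

$$x_{ij},\,x_{ji}\ge 0\qquad \forall\{i,j\}\in E. \tag{3}$$

The convex hull of the tours is a polyhedron, denoted by $\mathrm{WPP}(G)$. For costs $c\ge0$, $\mathrm{OPT}(c)$ is the least cost of a tour. The recession cone of $\mathrm{WPP}(G)$ consists of the non-negative solutions of the *symmetry equations* (2). Hence

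$$z\in \mathrm{WPP}(G),\quad x\ge z,\quad x\text{ satisfies (2)}\quad\Longrightarrow\quad x\in \mathrm{WPP}(G). \tag{4}$$

For $F\subseteq E$, let $G_F$ be obtained from $G$ by contracting all the edges outside $F$. We write $x|_F$ for the restriction of $x$ to the variables of the edges in $F$.

**Lemma 1** *The tours of $G_F$ are exactly the restrictions to $F$ of the tours of $G$.*

**Proof:** The symmetry equations of $G_F$ are sums of those of $G$, so the restriction of a tour is a tour. Conversely, take a tour of $G_F$ and traverse each edge outside $F$ once in each direction. In each component of $(V,E\setminus F)$ the imbalances of the vertices add up to zero. They can therefore be cancelled by adding paths inside that component. ♦

Thus a valid inequality for $\mathrm{WPP}(G_F)$ is *lifted* to $\mathrm{WPP}(G)$ by giving coefficient zero to all other variables. For $K\ge1$ we define

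$$Q_K(G)=\{x:\ x\text{ satisfies (2), and } x|_F\in \mathrm{WPP}(G_F)\text{ for all }F\subseteq E\text{ with }|F|\le K\}.$$

The equations (2) of a graph define the affine hull of its polyhedron. So $Q_K(G)$ is described by (2) and the facet-inducing inequalities lifted from contractions of $G$ with at most $K$ edges. Its points satisfy (1) and (3).

A graph has *tree-depth* at most $d$ if there is a rooted forest on its vertices, with at most $d$ vertices on each path from a root to a leaf, such that the ends of every non-loop edge are an ancestor and a descendant. We use two known results. Loops and parallel edges affect neither of them.

**Proposition 1** (Dvořák and Sereni [13]) *For every integer $a\ge2$ there is $d=O(a^3\log a)$ with the following property. Every planar graph has a random vertex set that contains each vertex with probability at most $1/a$ and whose deletion always leaves a graph of tree-depth at most $d$.*

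Given a linear order of the vertices, let $W_r(v)$ be the set of vertices $w$ for which some path from $v$ to $w$ with at most $r$ edges has $w$ as its least vertex. In particular, $v\in W_r(v)$.

**Proposition 2** (van den Heuvel et al. [16]) *For every $r$, the vertices of a planar graph can be ordered so that $|W_r(v)|\le\binom{r+2}{2}(2r+1)$ for all $v$.*

## 3 Small WPP polyhedra and planar graphs

**Theorem 1** *For every $\varepsilon\in(0,1]$ there is an integer $K$, with $\log\log K=O(\varepsilon^{-15})$, such that every connected planar graph $G$ satisfies*

$$(1+\varepsilon)\,Q_K(G)\ \subseteq\ \mathrm{WPP}(G)\ \subseteq\ Q_K(G).$$

*In particular, $\mathrm{OPT}(c)\le(1+\varepsilon)\min\{cx: x\in Q_K(G)\}$ for all $c\ge0$.*

The second inclusion follows from Lemma 1. To prove the first, we fix a plane embedding of $G$ and a point $x\in Q_K(G)$, and we set $\gamma=\varepsilon/6$. The value of $K$ is given in Section 3.5.

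### 3.1 Height functions

Orient each edge $e$ so that its forward value $x_e^+$ is at least its backward value $x_e^-$. Write $x_e=(x_e^+,x_e^-)$ and $y_e=x_e^+-x_e^-$. By (1) and (3),

$$x_e^+\ge\tfrac12,\qquad 0\le y_e\le x_e^+,\qquad y_e\ge1-2x_e^- . \tag{5}$$

Let $D=(\Phi,E)$ be the dual graph, where $\Phi$ is the set of faces. In $D$, each edge is directed from its right face to its left face. If $e$ goes from $u$ to $v$ in $D$ and $h:\Phi\to\mathbb R$, put $\nabla h(e)=h(v)-h(u)$.

By planar duality, the circulations of $G$ are exactly the vectors $\nabla h$, and the integer circulations are those given by integer-valued $h$. We call an integer-valued $h$ a *height function*. We fix a real function $h^*$ with $\nabla h^*=y$.

The least way of traversing an edge with integer net flow $t$ is

$$X(t)=(X^+(t),X^-(t))=\begin{cases}(t,0),&t\ge1,\\ (1,1),&t=0,\\ (0,-t),&t\le-1.\end{cases}$$

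Every height function $h$ gives a tour $X(\nabla h)$, and every tour is at least $X(\nabla h)$ for a height function $h$ representing its net flow. Inequalities between vectors are understood componentwise. A check of signs shows that, for integers $a,b,t,j$,

$$X(t)\le X(a)+X(b)\quad\text{if $t$ lies between $a$ and $b$}, \tag{6}$$

$$X(t+j)\le X(t)+(j,0)\quad\text{if } j\ge0. \tag{7}$$

Both components of $X$ become convex functions on $\mathbb Z$ if the value at $0$ is lowered to $(\frac12,\frac12)$.

### 3.2 Tours of bounded deviation

On every small edge set, $x$ is an average of tours. We show that, with a small loss, their height functions can all be taken within a constant distance of one fixed function. It is essential that this constant does not depend on $K$.

The first step mixes two tours by following them alternately, on strips bounded by level curves of their difference. This is a discrete form of the laminates used in the calculus of variations (see [11]). Exchanging two height functions along such curves is also a tool in the theory of random surfaces ([25]).

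**Lemma 2** *Let $h,h'$ be height functions and let $m\ge2$ be an integer. There is a random height function $h''$ such that*

*(i) $\mathbb E\,h''=\frac12(h+h')$, and always $|h''-\frac12(h+h')|\le \frac m2$;*

*(ii) $\mathbb E\,X(\nabla h''(e))\le\left(1+\frac2m\right)\cdot\frac12\big(X(\nabla h(e))+X(\nabla h'(e))\big)$ for every edge $e$.*

**Proof:** Define $\psi:\mathbb Z\to\mathbb Z$ by $\psi(0)=0$ and by letting the increment $\psi(n+1)-\psi(n)$ be $1$ if $n \bmod 2m\in\{0,\dots,m-1\}$, and $0$ otherwise. The function $\chi(n)=\psi(n)-n/2$ has period $2m$ and takes values in $[0,m/2]$. Choose $s$ uniformly in $\{0,\dots,2m-1\}$ and put

$$h''=h'+\psi(h-h'+s)-\psi(s).$$

Then $h''-\frac12(h+h')=\chi(h-h'+s)-\chi(s)$, which gives (i).

Fix $e$ and let $a=\nabla h(e)$, $b=\nabla h'(e)$ and $t=\nabla h''(e)$. We have $t=b+\psi(n+a-b)-\psi(n)$, where $n$ is uniform modulo $2m$. Thus $t$ lies between $a$ and $b$. More precisely, $|t-b|$ is the number of ones, and $|t-a|$ the number of zeros, in a uniformly placed window of $|a-b|$ consecutive increments of $\psi$.

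We may assume $a\ne b$. Let $\Lambda$ be the affine function that agrees with $X$ at $a$ and $b$. By (i), $\mathbb E\,\Lambda(t)=\frac12(X(a)+X(b))$. By the convexity noted above, $X(t)\le\Lambda(t)$, except possibly when $t=0$ and $ab<0$. In that case

$$\Lambda(0)=\frac{|ab|}{|a|+|b|}\,(1,1),$$

which is at least $X(0)$ if $|a|,|b|\ge2$.

It remains to consider $ab<0$ with $|b|=1$ or $|a|=1$. The window then has length at least two. If $|b|=1$, then $t=0$ means that the window contains exactly one $1$. The ones come in runs of length $m\ge2$, so the window must start at the last entry of a run or end at the first entry of a run. This has probability at most $2/(2m)$. If $|a|=1$, the same argument applies to the zeros. Hence

$$\mathbb E\,X(t)\le\tfrac12\big(X(a)+X(b)\big)+\tfrac1m X(0),$$

and (ii) follows from (6). ♦

Repeating this operation with geometrically decreasing $m$ removes an arbitrarily large variance at a small total cost.

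**Lemma 3** *Let $h$ be a random height function with finite support and let $\sigma\ge2$. There is a random height function $\tilde h$ such that $\mathbb E\,\tilde h=\mathbb E\,h$, $\mathrm{Var}\,\tilde h(v)\le\sigma^2$ for every face $v$, and*

$$\mathbb E\,X(\nabla\tilde h(e))\le \exp(28/\sigma)\ \mathbb E\,X(\nabla h(e))\qquad\forall e\in E.$$

**Proof:** Let $\sigma_j=(8/7)^j\sigma$. All the variances of $h$ are at most $\sigma_j^2$ for some $j$. If $j\ge1$, apply Lemma 2 with $m=\lfloor\sigma_j\rfloor$ to two independent copies of $h$. By (i), the mean is unchanged and every variance becomes at most

$$\tfrac12\sigma_j^2+\tfrac14m^2\le\tfrac34\sigma_j^2\le\sigma_{j-1}^2 .$$

By (ii), the expected traversals grow by a factor of at most $1+4/\sigma_j$. Repeat until $j=0$. The total factor is at most $\exp\big(\sum_{j\ge1}4/\sigma_j\big)=\exp(28/\sigma)$. ♦

We now define

$$H=(1+3\gamma)h^*,\qquad R=\lfloor H\rfloor,\qquad M=\lceil160/\gamma^2\rceil,$$

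$$\mathcal H=\{h:\Phi\to\mathbb Z\ :\ |h(v)-R(v)|\le M\ \ \forall v\in\Phi\}.$$

By (5), $0\le\nabla R(e)\le(1+3\gamma)y_e+1\le4x_e^+$. Since $(1+3\gamma)(1-\gamma/2)\ge1+\gamma$, (5) also gives

$$\nabla H(e)\ge1+\gamma\quad\text{and}\quad\nabla R(e)\ge1\qquad\text{whenever }x_e^-\le\gamma/4. \tag{8}$$

Thus $X^+(\nabla R(e))\le4x_e^+$, while $X^-(\nabla R(e))$ is at most $1$ and vanishes if $x_e^-\le\gamma/4$. Consequently

$$X(\nabla R(e))\le(4/\gamma)\,x_e . \tag{9}$$

For $h\in\mathcal H$ we have $-2M\le\nabla h(e)\le4x_e^++2M$, and therefore

$$X^+(\nabla h(e))\le8Mx_e^+,\qquad X^-(\nabla h(e))\le2M. \tag{10}$$

**Proposition 3** *For every $F\subseteq E$ with $|F|\le K$ there is a random $h\in\mathcal H$ such that $\mathbb E\,X(\nabla h(e))\le(1+5\gamma)x_e$ for all $e\in F$.*

**Proof:** Since $x|_F\in\mathrm{WPP}(G_F)$, Lemma 1 gives a random tour of $G$, with finite support, whose mean agrees with $x$ on $F$. Let $h_0$ be a height function representing its net flow. For $e\in F$,

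$$\mathbb E\,\nabla h_0(e)=y_e\qquad\text{and}\qquad\mathbb E\,X(\nabla h_0(e))\le x_e .$$

Hence $\mathbb E\,h_0-h^*$ is constant on each component of $(\Phi,F)$. On each component, subtract from $h_0$ a bounded random integer whose mean is that constant. This does not change $\nabla h_0$ on $F$, so we may assume $\mathbb E\,h_0=h^*$.

Apply Lemma 3 with $\sigma=56/\gamma$ to obtain $h_1$, and note that $\exp(28/\sigma)\le1+\gamma$. Put

$$h_2=h_1+\lfloor3\gamma h^*+\theta\rfloor,$$

where $\theta$ is uniform in $[0,1)$. The added function has a non-negative gradient with mean $3\gamma y$. By (5) and (7), $\mathbb E\,X(\nabla h_2(e))\le(1+4\gamma)x_e$ for $e\in F$.

We have $|h_2-R|\le|h_1-h^*|+2$ and $M-2\ge159/\gamma^2$. Chebyshev's inequality gives, for every face $v$,

$$\Pr\big(|h_2(v)-R(v)|>M\big)\le\frac{\sigma^2}{(M-2)^2}\le\frac{\gamma^2}{8}.$$

Obtain $h\in\mathcal H$ by truncating $h_2-R$ to the interval $[-M,M]$ and adding $R$ again. Truncation is non-decreasing and does not increase differences, so $\nabla h(e)$ lies between $\nabla h_2(e)$ and $\nabla R(e)$. It equals $\nabla h_2(e)$ unless a face of $e$ is truncated, which has probability at most $\gamma^2/4$. By (6) and (9), for $e\in F$,

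$$\mathbb E\,X(\nabla h(e))\le(1+4\gamma)x_e+\frac{\gamma^2}{4}\cdot\frac4\gamma\,x_e=(1+5\gamma)x_e .\qquad ♦$$

### 3.3 Repairing backward traversals

If $x_e^-$ is tiny, one backward traversal of $e$ may cost more than all of $x$. The next lemma removes all such traversals. A face keeps its height unless one of a bounded number of edges, chosen in advance, is traversed backwards. Put

$$r=\lceil(2M+1)/\gamma\rceil,\qquad \omega=r\binom{r+2}{2}(2r+1).$$

**Lemma 4** *Let $A$ be a set of edges with $x_e^-\le\gamma/4$ for all $e\in A$. There are sets $A(v)\subseteq A$ $(v\in\Phi)$, each of size at most $\omega$, with the following property. For every $h\in\mathcal H$ there is $h'\in\mathcal H$ such that*

*(i) $\nabla h'\ge1$ on $A$, and*

*(ii) $h'(v)=h(v)$ for every face $v$ such that $\nabla h\ge1$ on $A(v)$.*

**Proof:** By (8), the subgraph $(\Phi,A)$ of $D$ has no directed cycle. Let $L(u,v)$ be the largest number of edges of a directed path from $u$ to $v$ in this subgraph, with $L(v,v)=0$ and $L(u,v)=-\infty$ if there is no such path. Whenever $0\le L(u,v)\le r$, fix a longest path $P(u,v)$.

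Order the vertices of $D$ as in Proposition 2. Let $A(v)$ consist of the edges of all the paths $P(v,w)$ and $P(w,v)$ that are defined and have $w\in W_r(v)$. For $w\ne v$ at most one of the two is defined, so $|A(v)|\le\omega$.

Let $h\in\mathcal H$, and call a face $v$ *good* if $\nabla h\ge1$ on $A(v)$. We claim that

$$h(v)-h(u)\ge L(u,v)\qquad\text{for all good }u,v. \tag{11}$$

If $L(u,v)>r$, then (8) gives

$$h(v)-h(u)\ge H(v)-H(u)-2M-1\ge(1+\gamma)L(u,v)-2M-1\ge L(u,v).$$

If $0\le L(u,v)\le r$, let $w$ be the least vertex of $P(u,v)$. Then $w\in W_r(u)\cap W_r(v)$. Since there are no directed cycles, $L(u,v)=L(u,w)+L(w,v)$. The edges of $P(u,w)$ lie in $A(u)$ and those of $P(w,v)$ lie in $A(v)$. Summing $\nabla h\ge1$ along these two paths proves (11).

We extend $h$ from the good faces as in McShane's extension formula ([19]):

$$h'(v)=\max\Big\{R(v)-M,\ \max_{u\text{ good}}\big(h(u)+L(u,v)\big)\Big\}.$$

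Property (ii) follows from (11). Along an edge of $A$, each finite term of the maximum increases by at least one, which gives (i). Finally, $\nabla R\ge1$ on $A$ implies

$$h(u)+L(u,v)\le R(u)+M+L(u,v)\le R(v)+M,$$

so $h'\in\mathcal H$. ♦

### 3.4 Objective functions of small support

The last ingredient is an application of Carathéodory's theorem at every node of a tree. It plays the role that the passage from bounded tree-depth to bounded components plays in [23].

**Lemma 5** *Let $(\Phi,E')$ be a graph of tree-depth at most $d$. Suppose that each vertex has a non-empty list of at most $q$ values, and that each edge $e$ has a real function $g_e$ of the values at its ends. There is a random vector $\lambda\in\mathbb R_+^{E'}$, with $\mathbb E\,\lambda_e=1$ for all $e$, that always has at most $(q^d+1)^{d+1}$ non-zero entries and satisfies*

$$\min\sum_{e\in E'}\lambda_eg_e=\min\sum_{e\in E'}g_e ,$$

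*where both minima are taken over all choices of values from the lists.*

**Proof:** Take a rooted forest as in the definition of tree-depth and add a common root, which carries no value. Attach each $e\in E'$ as a new leaf below its deeper end. Start with all $\lambda_e=1$ and process each non-leaf node $v$ once, as follows.

Let $1,\dots,n$ be the children of $v$. There are at most $q^d$ assignments $\tau$ of values to the path from the root to $v$. For a child $i$, let $V_i(\tau)$ be the minimum of $\sum\lambda_eg_e$ over the values of the vertices in the subtree of $i$, given $\tau$. The sum runs over the edges that are leaves of that subtree.

These edges have their ends in the subtree or on the path, and no other edge has an end in the subtree. Therefore the overall minimum depends on the subtrees of the children only through the numbers $\sum_iV_i(\tau)$.

Consider the polytope

$$\Big\{\mu\in\mathbb R_+^n:\ \sum_i\mu_i=n,\quad\sum_i\mu_iV_i(\tau)=\sum_iV_i(\tau)\ \ \forall\tau\Big\}.$$

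It contains the all-ones vector, and each of its vertices has at most $q^d+1$ non-zero entries. Choose a random vertex $\mu$ whose mean is the all-ones vector, and multiply $\lambda_e$ by $\mu_i$ for all $e$ in the subtree of $i$. This changes neither the overall minimum nor the expectation of $\lambda$.

In the end, each node has at most $q^d+1$ children whose subtrees carry a non-zero entry. All leaves are at depth at most $d+1$, which gives the bound on the support. ♦

### 3.5 Proof of Theorem 1

Put

$$J=\lceil56\,\omega M/\gamma\rceil,\qquad\eta_j=2^{-j}\gamma/4\quad(j=1,\dots,J).$$

Let $d\ge1$ be given by Proposition 1 for $a=\lceil2/\eta_J\rceil$, and let

$$K=\big((2M+1)^d+1\big)^{d+1}.$$

These numbers depend only on $\varepsilon$. We have $M=O(\varepsilon^{-2})$, $\omega=O(\varepsilon^{-12})$, $J=O(\varepsilon^{-15})$ and $d=2^{O(J)}$. Hence $\log\log K=O(\varepsilon^{-15})$.

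Fix costs $c_e=(c_e^+,c_e^-)\ge0$ and write $f_e(t)=c_e\cdot X(t)$. We prove that $\mathrm{OPT}(c)\le(1+\varepsilon)cx$.

*Step 1: choosing the one-way edges.* For $j=1,\dots,J$, let $A_j=\{e:x_e^-\le\eta_j\}$ and

$$b_e^j=\begin{cases}8Mc_e^+x_e^+,&e\in A_j,\\ 8Mc_e^+x_e^++2Mc_e^-,&e\notin A_j.\end{cases}$$

The sum of all the $\eta_j$ is at most $1$, and the sum of those smaller than $x_e^-$ is at most $2x_e^-$. Thus $\sum_j\eta_j\sum_eb_e^j\le8M\,cx$.

Fix an index $j$ whose term in this sum is least, and write $\eta,A,b$ for $\eta_j,A_j,b^j$. With $b(E)=\sum_eb_e$, we obtain

$$7\omega\,\eta\,b(E)\le\frac{56\,\omega M}{J}\,cx\le\gamma\,cx. \tag{12}$$

By (10), every $h\in\mathcal H$ satisfies $f_e(\nabla h(e))\le b_e$, unless $e\in A$ and $\nabla h(e)\le0$.

*Step 2: replacing backward costs by penalties.* Take the sets $A(v)$ of Lemma 4. For $e\in A$, let $p_e$ be the sum of $b_{e'}$ over all edges $e'$ that have a face $v$ with $e\in A(v)$. For $e\notin A$, let $p_e=0$. Each $b_{e'}$ is counted at most $2\omega$ times, so $p(E)\le2\omega\,b(E)$. Define

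$$g_e(t)=\begin{cases}p_e,&e\in A\text{ and }t\le0,\\ f_e(t),&\text{otherwise.}\end{cases}$$

Then $0\le g_e(\nabla h(e))\le b_e+p_e$ for $h\in\mathcal H$. We claim that

$$\mathrm{OPT}(c)\le\sum_{e\in E}g_e(\nabla h(e))\qquad\forall h\in\mathcal H. \tag{13}$$

To see this, take $h'$ from Lemma 4 and consider the tour $X(\nabla h')$. There are two kinds of edges.

- If both faces of $e'$ are good, then $\nabla h'(e')=\nabla h(e')$, and this number is at least $1$ if $e'\in A$. The cost of the tour on $e'$ is $g_{e'}(\nabla h(e'))$.
- Otherwise the cost of the tour on $e'$ is at most $b_{e'}$. This number is a term of $p_e=g_e(\nabla h(e))$ for some $e\in A$ with $\nabla h(e)\le0$.

An edge $e\in A$ with $\nabla h(e)\le0$ is not of the first kind, so no term is used twice. This proves (13).

*Step 3: reducing to small edge sets.* Apply Proposition 1 to $D$, and let $Z$ be the set of edges incident with a deleted face. Each edge lies in $Z$ with probability at most $\eta$. We can therefore fix $Z$ so that

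$$b(Z)+p(Z)\le\eta\big(b(E)+p(E)\big)$$

and $(\Phi,E\setminus Z)$ has tree-depth at most $d$. Let

$$\nu=\min_{h\in\mathcal H}\sum_{e\notin Z}g_e(\nabla h(e)).$$

By (13),

$$\mathrm{OPT}(c)\le\nu+\eta\big(b(E)+p(E)\big). \tag{14}$$

Apply Lemma 5 to $(\Phi,E\setminus Z)$, with the lists of $q=2M+1$ values that define $\mathcal H$. Fix an outcome $\lambda$. Its support $F$ has at most $K$ edges, so we may take the random $h\in\mathcal H$ that Proposition 3 gives for $F$. For $e\in F\cap A$,

$$\Pr(\nabla h(e)\le0)\le\mathbb E\,X^-(\nabla h(e))\le(1+5\gamma)x_e^-\le2\eta .$$

Hence $\mathbb E\,g_e(\nabla h(e))\le(1+5\gamma)\,c_e\cdot x_e+2\eta p_e$ for all $e\in F$. Since $\nu$ is also the minimum of $\sum\lambda_eg_e$ over $\mathcal H$,

$$\nu\le\sum_{e\notin Z}\lambda_e\big((1+5\gamma)\,c_e\cdot x_e+2\eta p_e\big).$$

Taking the expectation over $\lambda$ gives $\nu\le(1+5\gamma)cx+2\eta\,p(E)$. With (14) and (12), we conclude that

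$$\mathrm{OPT}(c)\le(1+5\gamma)cx+(6\omega+1)\,\eta\,b(E)\le(1+6\gamma)cx=(1+\varepsilon)cx .$$

This holds for every $c\ge0$. By the separating hyperplane theorem, $(1+\varepsilon)x$ belongs to the polyhedron $\mathrm{WPP}(G)+\mathbb R_+^{2|E|}$. It satisfies (2), so by (4) it belongs to $\mathrm{WPP}(G)$. ♦

## 4 Finite lists of facets and Chvátal–Gomory inequalities

There are finitely many connected planar graphs with at most $K$ edges. Their facets form a finite list, which depends only on $\varepsilon$.

**Corollary 1** *For fixed $\varepsilon>0$, the WPP on connected planar graphs has a linear relaxation of polynomial size, in the original variables, whose value is within a factor $1+\varepsilon$ of the optimum for all non-negative costs. It consists of the symmetry equations and of inequalities lifted from one finite list. The same holds for the MCPP on strongly connected planar mixed graphs, with the variables opposite to the arcs set to zero.*

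**Proof:** The relaxation is $Q_K(G)$. It has a bounded number of inequalities for each of the $O(|E|^K)$ sets $F$. The convex hull of the tours of a mixed graph is the face of $\mathrm{WPP}(G)$ on which the variables opposite to the arcs vanish. If these variables vanish at $x\in Q_K(G)$, then $(1+\varepsilon)x$ lies in that face. ♦

The zigzag inequalities have Chvátal–Gomory rank at most two ([8]). On planar graphs, bounded rank suffices for any prescribed accuracy.

**Corollary 2** *For every $\varepsilon>0$ there is an integer $\rho$ such that, for all connected planar graphs and all non-negative costs, the $\rho$-th Chvátal–Gomory closure of (1)–(3) gives a lower bound within a factor $1+\varepsilon$ of the optimum.*

**Proof:** Every rational polyhedron reaches its integer hull after finitely many closures ([24]). Let $\rho$ be the largest number needed for the system (1)–(3) of a connected planar graph with at most $K$ edges.

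The map $x\mapsto x|_F$ sends the linear relaxation of $G$ into that of $G_F$. Suppose it sends the $t$-th closure for $G$ into the $t$-th closure for $G_F$. Then every Chvátal–Gomory cut of the latter lifts to one of the former, so the same holds for $t+1$. Thus the $\rho$-th closure for $G$ is contained in $Q_K(G)$. ♦

## 5 Separation on planar graphs

A zigzag inequality is defined by four node sets, but it can involve any number of edges. We therefore consider a wider class than that of Section 2. Take a partition of $V$ into at most $k$ sets, shrink each set to a vertex and delete the loops. A *$k$-part inequality* is one lifted from a valid inequality for the WPP polyhedron of the resulting graph. It is *connected* if each set induces a connected subgraph of $G$, as in the weak configuration inequalities of [10]. Odd-cut inequalities are 2-part inequalities, and the three zigzag families of [8] are 4-part inequalities.

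**Theorem 2** *For fixed $k$ there is a polynomial-time algorithm that, given a connected planar graph $G$ and a rational vector $x$, either finds a valid inequality for $\mathrm{WPP}(G)$ violated by $x$, or concludes correctly that $x$ satisfies all connected $k$-part inequalities.*

**Proof:** Orient the edges arbitrarily and use the notation of Section 3.1. We apply the construction of Sherali and Adams ([26]) to the heights.

For each $U\subseteq\Phi$ with $|U|\le k+1$, introduce a probability distribution $\pi_U$ on the functions $h:U\to\{-|E|,\dots,|E|\}$. Require that $\pi_{U'}$ be the marginal of $\pi_U$ whenever $U'\subseteq U$. Let $S_k(G)$ be the set of vectors $x$ of the form

$$x_e=\mathbb E_{\pi_{U(e)}}X(\nabla h(e))+z_e\qquad\forall e\in E,$$

where $U(e)$ is the set of faces of $e$ and $z$ is a non-negative solution of (2). This is the projection of a linear system of polynomial size. By linear programming and Farkas' lemma, we can decide whether $x\in S_k(G)$ and, if not, find a violated inequality that is valid for $S_k(G)$. Two facts remain to be checked.

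First, $\mathrm{WPP}(G)\subseteq S_k(G)$. Decompose a tour into directed cycles and keep, for each edge, one cycle that traverses it. The net flow of each cycle has a height function with values in $\{0,\pm1\}$. Their sum $h$ satisfies $|h|\le|E|$, and the given tour equals $X(\nabla h)+z$ for a non-negative solution $z$ of (2).

Second, every $x\in S_k(G)$ satisfies the connected $k$-part inequalities. Let $F$ be the set of edges between different sets of the partition. The sets are connected, so the shrunk graph is $G_F$. By planar duality, the cycle space of $(\Phi,F)$ is the cut space of $G_F$, which has dimension at most $k-1$. Thus $(\Phi,F)$ is a forest plus at most $k-1$ edges, and it has a tree decomposition with bags of size at most $k+1$.

Sample the heights bag by bag along this tree, using $\pi_U$ in a bag $U$, conditioned on the values already chosen in $U$. The resulting random height function has marginal $\pi_U$ on each bag. Hence $x$ agrees on $F$ with $\mathbb E\,X(\nabla h)+z\in\mathrm{WPP}(G)$. By Lemma 1, $x|_F\in\mathrm{WPP}(G_F)$. ♦

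The inequality returned by this algorithm need not itself be a $k$-part inequality.

## 6 Small WPP polyhedra and general graphs

Let $P_k(G)$ be the set of solutions of (1)–(3) that satisfy all $k$-part inequalities, connected or not. A connected graph with $K$ edges has at most $K+1$ vertices, and its loops are constrained only by (1) and (3). Hence $P_{K+1}(G)\subseteq Q_K(G)$.

We show that even this stronger relaxation keeps a fixed gap on general graphs. The fractional solutions are essentially the cycles with chords that the first separation heuristic of [8] looks for. We place them on graphs of large girth, a device used for other relaxations in [2].

**Theorem 3** *For every $k$ there is a connected cubic graph $G$, with costs in $\{1,2,3\}$, such that*

$$\mathrm{OPT}(c)\ge1.015\,\min\{cx:x\in P_k(G)\}.$$

**Proof:** Let $T=20000k^2$. Take a cubic graph $G$ on $n$ vertices such that

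- (a) its girth exceeds $6k^2T^{k^2}$;
- (b) every independent set has at most $6n/13$ vertices;
- (c) $|\delta(S)|\ge|S|/6$ whenever $|S|\le n/2$.

A random cubic graph satisfies (a) with probability bounded away from zero ([4]), and it satisfies (b) and (c) with probability tending to one ([5, 6]). So such a graph exists.

By (c), $G$ is connected. The smaller side of a bridge would have at most six vertices and would contain a cycle, contrary to (a). By Petersen's theorem (see [17]), $G$ therefore has a perfect matching, whose edges we call *chords*. The other edges form disjoint cycles, and we orient each of them.

A cycle edge costs $1$ forwards and $3$ backwards. A chord costs $2$ in each direction. Let $x^*$ be $(\frac32,0)$ on the cycle edges and $(\frac12,\frac12)$ on the chords. Obtain $\hat x$ by adding $10^{-4}$ to every component of $x^*$. Both vectors satisfy (1)–(3), and $c\hat x=2.5006\,n$.

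*The cost of a tour.* The number of traversals of the three edges at a vertex is even, and hence at least four. Their total cost is therefore at least $5$. If it equals $5$, the chord is traversed once, and the two cycle edges are traversed only forwards, one of them once and the other twice. There are two such patterns:

- a *rising* vertex is entered once along the cycle and once by the chord, and is left twice along the cycle;
- a *falling* vertex is entered twice along the cycle, and is left once along the cycle and once by the chord.

The rising vertices form an independent set, and so do the falling ones. By (b), at least $n/13$ vertices have total cost at least $6$. Each traversal is counted at two vertices, so

$$\mathrm{OPT}(c)\ge\tfrac12\left(5+\tfrac1{13}\right)n>1.015\,c\hat x .$$

*Membership of $\hat x$ in $P_k(G)$.* Fix a partition of $V$ into at most $k$ sets. There are at most $k^2/2$ pairs of sets. Hence there is $N=T^i$, with $0\le i<k^2$, such that every pair is joined by at most $N$ edges or by more than $TN$ edges. Call the pairs of the second kind *thick*, and merge the sets along thick pairs into *clusters*.

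At most $k^2N/2$ edges join different clusters. By (c), the union $S$ of the clusters with at most $n/2$ vertices has at most $6k^2N$ vertices. By (a), $S$ induces a forest. In particular $S\ne V$, and $V\setminus S$ is a single cluster.

Give each edge two possible *states*: $(1,0)$ or $(2,0)$ for a cycle edge, and $(1,0)$ or $(0,1)$ for a chord. Their average is the value of $x^*$. Properly colour the forest $G[S]$ with the colours rising and falling. This determines consistent states for all edges incident with $S$, and the vertices of $S$ become balanced.

Divide the remaining edges between each pair of sets into three groups: the chords, and the cycle edges in each of the two directions. In each group, choose the states so that the total net flow differs from that of $x^*$ by at most $1$. Finally, with probability $\frac12$, switch the states of all edges simultaneously. On the edges of the shrunk graph, the resulting random vector has mean $x^*$.

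In both outcomes the sets contained in $S$ are balanced. The imbalances of the other sets add up to zero. They come from the at most $k^2N/2$ edges of $\delta(S)$ and the at most $3k^2/2$ groups, so the positive imbalances add up to at most $2k^2N$.

Cancel them by extra traversals along a spanning tree of thick pairs in the cluster $V\setminus S$. Place each extra traversal on a uniformly chosen edge of its pair. Every variable then increases in expectation by at most $2k^2N/(TN)=10^{-4}$.

We have obtained a random tour of the shrunk graph whose mean is at most the restriction of $\hat x$. By (4), this restriction belongs to the WPP polyhedron of the shrunk graph. Thus $\hat x\in P_k(G)$. ♦

We do not know whether Theorem 1 extends to every class of graphs excluding a fixed minor. Our proof of Lemma 2 uses height functions and hence the plane embedding. The true growth of $K$ as a function of $1/\varepsilon$ is also left open.

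## References

[1] D. Applegate, R. Bixby, V. Chvátal & W. Cook (2001): "TSP cuts which do not conform to the template paradigm". In *Computational Combinatorial Optimization*, Lecture Notes in Computer Science 2241, 261–303.

[2] S. Arora, B. Bollobás, L. Lovász & I. Tourlakis (2006): "Proving integrality gaps without knowing the linear program". *Theory of Computing* 2, 19–51.

[3] B.S. Baker (1994): "Approximation algorithms for NP-complete problems on planar graphs". *Journal of the ACM* 41, 153–180.

[4] B. Bollobás (1980): "A probabilistic proof of an asymptotic formula for the number of labelled regular graphs". *European Journal of Combinatorics* 1, 311–316.

[5] B. Bollobás (1981): "The independence ratio of regular graphs". *Proceedings of the American Mathematical Society* 83, 433–436.

[6] B. Bollobás (1988): "The isoperimetric number of random regular graphs". *European Journal of Combinatorics* 9, 241–244.

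[7] T. Christof & G. Reinelt (1996): "Combinatorial optimization and small polytopes". *TOP* 4, 1–53.

[8] A. Corberán, M. Oswald, I. Plana, G. Reinelt & J.M. Sanchis (2012): "New results on the Windy Postman Problem". *Mathematical Programming* 132, 309–332.

[9] A. Corberán, I. Plana & J.M. Sanchis (2006): "Zigzag inequalities: A new class of facet-inducing inequalities for Arc Routing Problems". *Mathematical Programming* 108, 79–96.

[10] A. Corberán, I. Plana & J.M. Sanchis (2008): "The Windy General Routing Polyhedron: A global view of many known Arc Routing polyhedra". *SIAM Journal on Discrete Mathematics* 22, 606–628.

[11] B. Dacorogna (2008): *Direct Methods in the Calculus of Variations*, second edition. Springer.

[12] S.S. Dey, M. Molinaro & Q. Wang (2015): "Approximating polyhedra with sparse inequalities". *Mathematical Programming* 154, 329–352.

[13] Z. Dvořák & J.-S. Sereni (2020): "On fractional fragility rates of graph classes". *Electronic Journal of Combinatorics* 27(4). arXiv:1907.12634.

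[14] M.X. Goemans (1995): "Worst-case comparison of valid inequalities for the TSP". *Mathematical Programming* 69, 335–349.

[15] M. Grötschel & Z. Win (1992): "A cutting plane algorithm for the Windy Postman Problem". *Mathematical Programming* 55, 339–358.

[16] J. van den Heuvel, P. Ossona de Mendez, D. Quiroz, R. Rabinovich & S. Siebertz (2017): "On the generalised colouring numbers of graphs that exclude a fixed minor". *European Journal of Combinatorics* 66, 129–144.

[17] L. Lovász & M.D. Plummer (1986): *Matching Theory*. North-Holland.

[18] A.N. Letchford (2000): "Separating a superclass of comb inequalities in planar graphs". *Mathematics of Operations Research* 25, 443–454.

[19] E.J. McShane (1934): "Extension of range of functions". *Bulletin of the American Mathematical Society* 40, 837–842.

[20] E. Minieka (1979): "The Chinese Postman Problem for mixed networks". *Management Science* 25, 643–648.

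[21] C.H. Papadimitriou (1976): "On the complexity of edge traversing". *Journal of the ACM* 23, 544–554.

[22] B. Raghavachari & J. Veerasamy (1999): "Approximation algorithms for the asymmetric postman problem". *Proceedings of the 10th ACM-SIAM Symposium on Discrete Algorithms*, 734–741.

[23] M. Romero, M. Wrochna & S. Živný (2023): "Pliability and approximating Max-CSPs". *Journal of the ACM* 70(6).

[24] A. Schrijver (1980): "On cutting planes". *Annals of Discrete Mathematics* 9, 291–296.

[25] S. Sheffield (2005): "Random surfaces". *Astérisque* 304.

[26] H.D. Sherali & W.P. Adams (1990): "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems". *SIAM Journal on Discrete Mathematics* 3, 411–430.

[27] Z. Win (1989): "On the Windy Postman Problem on Eulerian graphs". *Mathematical Programming* 44, 97–112.

[28] F.J. Zaragoza Martínez (2008): "Series-parallel graphs are windy postman perfect". *Discrete Mathematics* 308, 1366–1374.
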